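# Memory Profiles of Polynomial Transformations of Stationary Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sequences $(d_1,d_2,\dots)$ can be the memory parameters of the Hermite polynomials $H_1(x_t),H_2(x_t),\dots$ of a stationary Gaussian process with a spectral density. The answer consists of three families of linear inequalities and a rule on antipersistence. For a long memory process, the classical formula for $d_k$ is the smallest solution. As an application, we describe all the sets of coefficients that memory can identify in a polynomial cointegrating relationship.

## 1 Introduction

Nonlinear transformations of Gaussian long memory processes have been studied extensively since Taqqu (1975) and Dobrushin and Major (1979). If the autocovariances of $x_t$ behave like $G\tau^{2d-1}$, the Hermite polynomial $H_k(x_t)$ has memory parameter
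$$
d_k=\{k(d-\tfrac12)+\tfrac12\}\vee0 ; \tag{1}
$$
see also Dittmann and Granger (2002) and Clausel et al. (2012). Avarucci and Marinucci (2006) based a theory of polynomial cointegration on this formula. In the model
$$
y_t=\sum_{k=1}^K\beta_kH_k(x_t)+e_t , \tag{2}
$$
where $e_t$ has memory $d_e$ and may be correlated with $x_t$, they estimate $\beta_k$ at the rate $M^{d_k-d_e}$, with $M$ a bandwidth. The whole sequence $(d_k)$ therefore governs what their method can estimate, and how fast.

Formula (1) does not follow from the memory of $x_t$ alone. Semiparametric theory in the tradition of Robinson (1994) restricts the spectrum only near the origin, whereas the low frequencies of $H_k(x_t)$ depend on all the frequencies of $x_t$. Indeed, (1) is known to fail when the spectrum has seasonal poles; see Rosenblatt (1981), Arcones (2000) and Ould Haye and Viano (2003). These papers work out the effect of finitely many given poles. We know of no treatment of the inverse question: *which sequences $(d_k)$ are possible?*

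We write $z\sim I(d)$ if
$$
\operatorname{Var}\Big(\sum_{t=1}^nz_t\Big)=n^{1+2d+o(1)} . \tag{3}
$$
This is the population counterpart of the memory estimate that Avarucci and Marinucci propose after their Theorem 1. If $H_k(x_t)\sim I(d_k)$ for every $k\ge1$, we call $(d_k)$ the *memory profile* of $x_t$. By orthogonality, the memory of a polynomial in $x_t$ is the largest $d_k$ in its Hermite expansion.

Our main result lists all profiles. It shows, for example, that the odd Hermite polynomials with long memory can be exactly those of prime degree. It also reveals restrictions: every profile satisfies $d_5\ge3d_3-2d_2$, and at most one of its terms lies in $(-\frac12,0)$.

The idea is to read $d_k$ as the exponent of a $k$-step return probability for a random walk on the circle of frequencies. Section 2 sets up this correspondence. Section 3 gives the characterization, two refinements, and the consequences for (2). Section 4 contains some comments, and the constructions are in the Appendix. Throughout, $C$ is a finite positive constant that may change from line to line, and $\simeq$ means that the ratio of the two sides tends to one.

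## 2 Nonlinear transformations and spectral convolutions

Frequencies lie in $\mathbb T=\mathbb R/\mathbb Z$. We write $|\lambda|$ for the distance to the nearest integer and $B_r=\{|\lambda|\le r\}$. Let $x_t$ be stationary and Gaussian, with mean zero, unit variance, autocovariances $\gamma(\tau)$ and spectral measure $\mu(d\lambda)=f(\lambda)d\lambda$. Since $\mathbb E[H_j(x_0)H_k(x_\tau)]=\delta_{jk}\,k!\,\gamma(\tau)^k$, we have
$$
V_k(n):=\frac{\operatorname{Var}\sum_{t=1}^nH_k(x_t)}{k!\,n^2}
=\frac1n\sum_\tau\Big(1-\frac{|\tau|}n\Big)_+\gamma(\tau)^k
=\int\frac{\sin^2\pi n\lambda}{n^2\sin^2\pi\lambda}\,\mu^{*k}(d\lambda). \tag{4}
$$
It is convenient to put
$$
\alpha_k=1-2d_k,\qquad d_0=\tfrac12,\qquad\alpha_0=0,
$$
so that $H_k(x_t)\sim I(d_k)$ means $V_k(n)=n^{-\alpha_k+o(1)}$. The next lemma is a logarithmic analogue of a Tauberian theorem of Deligiannidis and Utev (2013).

**Lemma 1.** *We have $V_k(n)=n^{-\alpha+o(1)}$ if and only if $\mu^{*k}(B_r)+r^2=r^{\alpha+o(1)}$ as $r\to0$. In that case $0\le\alpha\le2$.*

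**Proof.** See the Appendix.

We also need an inequality of Sağlam (2018), which settled a conjecture of Blakley and Dixon and of Erdős and Simonovits.

*Sağlam's inequality.* Let $S$ be a finite symmetric matrix with nonnegative entries, and let $v$ be a nonnegative unit vector. For every integer $j\ge1$,
$$
\langle v,S^{j+2}v\rangle^{\,j}\ge\langle v,S^jv\rangle^{\,j+2}. \tag{5}
$$

The inequality remains true when $S$ is convolution with $f$ on $L^2(\mathbb T)$. To see this, let $\Pi_N$ average over $N$ equal arcs, apply (5) to $\Pi_NS\Pi_N$ and $\Pi_Nv/\|\Pi_Nv\|$, and use the strong convergence of $\Pi_N$ to the identity.

## 3 Memory profiles and nonlinear cointegration

**Assumption A.** The process $x_t$ is stationary and Gaussian, with mean zero, unit variance and a spectral density. Moreover, $H_k(x_t)\sim I(d_k)$ for every $k\ge1$.

Call a sequence $(d_k)_{k\ge1}$ in $[-\frac12,\frac12]$ *admissible* if, with $d_0=\frac12$, it has the following properties.

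- **(P1)** $d_{j+k}\ge d_j+d_k-\frac12$ for all $j,k\ge1$.
- **(P2)** $2d_{j+k}\le d_{2j}+d_{2k}$ for all $j,k\ge0$.
- **(P3)** $(j+2)\,d_{l+j}\le2d_l+j\,d_{l+j+2}$ for all even $l\ge0$ and odd $j\ge1$.
- **(P4)** $d_k\ge0$ for even $k$. There is an odd $m$ with $d_m>-\frac12$, and for every such $m$ we have $d_{m+2}\ge0$.

In terms of $\alpha$, the first three conditions read
$$
\alpha_{j+k}\le\alpha_j+\alpha_k,\qquad
\alpha_{2j}+\alpha_{2k}\le2\alpha_{j+k},\qquad
2\alpha_l+j\alpha_{l+j+2}\le(j+2)\alpha_{l+j}. \tag{6}
$$

Their geometric meaning is given by the next lemma. Let $R_m$ consist of the positive even integers together with, when $m$ is odd, the odd integers $k\ge m$.

**Lemma 2.** *Let $(d_k)$ be admissible. Then $\alpha_l\le\alpha_k$ whenever $l\le k$ and $l$ is even. For each $m\ge1$ there is a line $\ell_m(k)=b_m+s_mk$ such that*
$$
0\le b_m\le1,\qquad s_m\ge0,\qquad\ell_m(m)=\alpha_m,\qquad\ell_m(k)\ge\alpha_k\quad(k\in R_m). \tag{7}
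$$

**Proof.** Let $\bar\alpha$ interpolate $\alpha_0,\alpha_2,\alpha_4,\dots$ linearly. By (P2), it is concave and $\bar\alpha(k)\le\alpha_k$ for all $k$. Being concave and nonnegative on $[0,\infty)$, it is nondecreasing. This proves the first claim.

Let $s_m\ge0$ be the minimum of $(\alpha_m-\alpha_l)/(m-l)$ over even $l<m$, attained at $l^*$. Put $\ell_m(k)=\alpha_m+s_m(k-m)$. Then $\ell_m(l)\ge\alpha_l$ for even $l<m$, with equality at $l^*$. In particular, $0\le b_m\le\alpha_{l^*}\le1$.

The convex function $\ell_m-\bar\alpha$ vanishes at $l^*$ and is nonnegative at $m$, so it is nonnegative on $[m,\infty)$. This covers the remaining even $k$. Finally, (P3) says that $(\alpha_k-\alpha_{l^*})/(k-l^*)$ is nonincreasing along odd $k>l^*$, which covers the odd elements of $R_m$. $\square$

The main step is to turn these lines into a spectral density.

**Lemma 3.** *Every admissible sequence is the profile of a process satisfying Assumption A. If $|d_1|<\frac12$, the process can be chosen so that $f(\lambda)=G|2\sin\pi\lambda|^{-2d_1}$ on $B_{1/4}$, with $G>0$.*

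**Proof.** See the Appendix.

**Theorem 1.** *A sequence is the profile of a process satisfying Assumption A if and only if it is admissible.*

**Proof.** By Lemma 3, only necessity remains. Lemma 1 gives $0\le\alpha_k\le2$ and $\mu^{*k}(B_r)\le r^{\alpha_k+o(1)}$, with equality if $\alpha_k<2$. Each inequality in (6) is trivial if an exponent on its right-hand side equals 2, so we assume that none does.

Condition (P1) follows from $\mu^{*(j+k)}(B_{2r})\ge\mu^{*j}(B_r)\,\mu^{*k}(B_r)$.

Let $S$ be convolution with $f$, which is self-adjoint because $f$ is even. For $r<\frac14$ put $u=(2r)^{-1/2}1_{B_r}$ and
$$
P_k=\langle u,S^ku\rangle=\int\Big(1-\frac{|\lambda|}{2r}\Big)_+\mu^{*k}(d\lambda).
$$
Then $\frac12\mu^{*k}(B_r)\le P_k\le\mu^{*k}(B_{2r})$. The Cauchy–Schwarz inequality gives $P_{j+k}^2\le P_{2j}P_{2k}$, and hence (P2). It also gives
$$
P_{2k}=\|S^ku\|^2\ge\Big(\int S^ku\Big)^2=2r,
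$$
so that $\alpha_{2k}\le1$. For even $l$, apply (5) to $v=P_l^{-1/2}S^{l/2}u$. The result is $P_l^2\,P_{l+j+2}^{\,j}\ge P_{l+j}^{\,j+2}$, which yields (P3).

It remains to prove the odd part of (P4). The function $(f\wedge1)*(f\wedge1)$ is continuous and positive at zero. Hence $f*f\ge c>0$ on some $B_{2\delta}$. It follows that $f^{*k}$ is bounded away from zero on $\mathbb T$ for all large $k$, so $\alpha_m\le1$ for some odd $m$. If $\alpha_m<2$, then $\mu^{*m}(B_\delta)>0$ and $f^{*(m+2)}\ge c\,\mu^{*m}(B_\delta)$ on $B_\delta$. Thus $\alpha_{m+2}\le1$. $\square$

**Remark.** Three consequences help to read the theorem.

(a) For $d_1\ge0$, (P1) and (P4) show that (1) is the termwise smallest profile. Every convex sequence in $[0,\frac12]$ with $d_0=\frac12$ is also a profile. In particular, all nonconstant polynomials in $x_t$ can have the same positive memory.

(b) Condition (P3) is not redundant. Take $d_k=\frac14$ for $k=3$ and all even $k\ge2$, and $d_k=0$ for the other $k\ge1$. This sequence satisfies (P1), (P2) and (P4), but violates $d_5\ge3d_3-2d_2$.

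(c) A triple in $[0,\frac12]^3$ begins a profile exactly when
$$
d_2\ge2d_1-\tfrac12,\qquad d_1+d_2-\tfrac12\le d_3\le d_2 .
$$
Necessity follows from (P1) and Lemma 2. For sufficiency, put $d_{k+2}=d_k$ for $k\ge2$.

This variety is not produced by the $o(1)$ in (3). Let $\mathcal P_K$ be the set of initial segments $(d_1,\dots,d_K)$ of profiles with $d_1\ge0$. For such profiles (P4) says only that all $d_k\ge0$, so $\mathcal P_K$ is convex. By part (a) of the Remark its interior is nonempty, and hence dense in it.

**Theorem 2.** *For each interior point of $\mathcal P_K$ there is a stationary Gaussian process with a spectral density such that*
$$
\operatorname{Var}\sum_{t=1}^nH_k(x_t)\simeq G_kn^{1+2d_k},\qquad0<G_k<\infty,\quad k=1,\dots,K .
$$

**Proof.** See the Appendix.

The answer does change if memory is defined through the pointwise behaviour of spectral densities. The even terms are then fixed by $d_2$.

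**Theorem 3.** *Let $0\le\alpha_k\le1$ for all $k$, and let $0<\alpha_2\le\frac12$. There is a spectral density with $f^{*k}(\lambda)=|\lambda|^{\alpha_k-1+o(1)}$ as $\lambda\to0$, for every $k\ge1$, if and only if*

1. *$\alpha_k\ge(k\alpha_2/2)\wedge1$ for all $k$, with equality for even $k$, and*
2. *$\alpha_{k+2}\le\alpha_k+\alpha_2$ for odd $k$.*

**Proof.** See the Appendix.

We now return to cointegration.

**Assumption B.** Equation (2) holds, with $d_1\ge0$ and $d_2<\frac12$. The error has mean zero, is covariance stationary, and satisfies $\operatorname{Var}\sum_{t=1}^ne_t\le n^{1+2d_e+o(1)}$ for a given $d_e\in[0,\frac12)$.

**Assumption C.** $M=\lfloor n^\rho\rfloor$ with $0<\rho<(1-2d_2)/4$.

The dependence between $e_t$ and $x_t$ is unrestricted. For any two of the series $H_1(x_t),\dots,H_K(x_t),y_t,e_t$, let $c_{ab}(\tau)=n^{-1}\sum_ta_tb_{t+\tau}$, where the sum is over $1\le t,t+\tau\le n$. Put
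$$
\hat F_{ab}=\sum_{|\tau|<M}\Big(1-\frac{|\tau|}M\Big)c_{ab}(\tau),\qquad\hat\beta=\hat F_{HH}^{-1}\hat F_{Hy}.
$$
This is the weighted covariance estimator of Avarucci and Marinucci with the Bartlett window.

**Theorem 4.** *(i) Under Assumptions A–C, $\hat\beta_k-\beta_k=O_p(M^{d_e-d_k+\epsilon})$ for all $k\le K$ and $\epsilon>0$. Thus $\hat\beta_k$ is consistent if $d_k>d_e$. If $d_k\le d_e$, these assumptions do not identify $\beta_k$.*

*(ii) Fix $d_e\in[0,\frac12)$. A set $\mathcal K$ of positive integers equals $\{k\ge1:d_k>d_e\}$ for some profile if and only if it contains every positive even integer smaller than one of its elements. The profile can be taken to lie in $[0,\frac12)$.*

**Proof.** (i) Let $a,b\le K$. By the diagram formula, the covariance of $H_a(x_0)H_b(x_\tau)$ with its shift by $u$ is a finite sum of products of autocorrelations. Each product contains $\gamma(u)$, $\gamma(u+\tau)$ or $\gamma(u-\tau)$. Hence
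$$
\operatorname{Var}c_{ab}(\tau)\le\frac Cn\sum_{|u|\le2n}|\gamma(u)|\le CV_2(4n)^{1/2}.
$$
With $\sigma_a^2=a!\,MV_a(M)=M^{2d_a+o(1)}$, we obtain
$$
\hat F_{ab}=\delta_{ab}\sigma_a^2+O_p\big(Mn^{-\alpha_2/4+o(1)}+M^2/n\big).
$$
The remainder decays like a power of $n$, and all $d_a\ge0$. So $D^{-1}\hat F_{HH}D^{-1}\to I$ in probability, where $D=\operatorname{diag}(\sigma_a)$.

Bartlett estimates form a nonnegative definite matrix, so $\hat F_{ae}^2\le\hat F_{aa}\hat F_{ee}$. Also $\mathbb E\hat F_{ee}\le M^{2d_e+o(1)}+CM^2/n$. Therefore
$$
D(\hat\beta-\beta)=(D^{-1}\hat F_{HH}D^{-1})^{-1}D^{-1}\hat F_{He}=O_p(M^{d_e+\epsilon})
$$
for every $\epsilon>0$, which gives the rate. If $d_k\le d_e$, replacing $(\beta_k,e_t)$ by $(\beta_k+1,e_t-H_k(x_t))$ preserves both the data and the assumptions.

(ii) Necessity is the first claim of Lemma 2. For sufficiency, let $a=1-2d_e$ and define, for $k\ge1$,
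$$
L_m(k)=\frac a2\Big(1+\frac k{m+1}\Big),\qquad
\alpha_k=a\wedge\inf\{L_m(k):m\in\mathcal K,\ k\in R_m\}.
$$
These numbers lie in $[a/2,a]$, so (P1) and (P4) hold. Each line in the definition, including the constant $a$, lies above $\alpha$ at all even integers. A line that competes at an odd $k$ also competes at $k+2$. Since the last two relations in (6) are identities for lines, taking infima gives (P2) and (P3).

Finally, $\alpha_k<a$ exactly when $k\le m$ and $k\in R_m$ for some $m\in\mathcal K$. By the hypothesis on $\mathcal K$, this means $k\in\mathcal K$. Theorem 1 completes the proof. $\square$

The example in the Introduction is the case where $d_e=0$ and $\mathcal K$ consists of the even numbers and the primes. Taking $\mathcal K=\{2,3\}$ gives a cubic relationship in which both nonlinear coefficients are identified and the linear one is not.

## 4 Comments and conclusions

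For a Gaussian regressor with a memory profile, (1) is a safe lower bound. The condition $K(d_1-\frac12)+\frac12>d_e$ of Avarucci and Marinucci therefore still ensures consistency under Assumptions A–C, with no power law for the autocovariances. The price is the restrictive bandwidth in Assumption C, which we have not tried to optimize.

The ordering $d_1\ge d_2\ge\cdots$ is less robust. Only the comparison of an even degree with higher degrees survives in general. By Lemma 3, no assumption on the spectrum of $x_t$ near the origin can restore the ordering. In particular, $y_t$ can have more memory than $x_t$, so comparing the two memory parameters reveals the direction of the regression only under global conditions on the spectrum.

Conditions (P2) and (P3) have close relatives among inequalities for the numbers of cycles in graphs; see Blekherman and Raymond (2022) and Blekherman et al. (2025). Our constructions use a freedom that unweighted graphs lack, since each spectral component may be given any small mass. Producing long memory by adding components with increasing time scales is an idea of Granger (1980).

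Some questions remain open. We have not determined which boundary points of $\mathcal P_K$ allow exact power laws. Theorem 3 assumes $d_2\ge\frac14$. For $d_2<\frac14$ its proof still shows that no degree $k\ge4$ has long memory, but it does not give the exact range of $d_3$ under the pointwise definition. Finally, our proof of (P4) uses the existence of a spectral density, and we have not treated singular spectra.

## Appendix

**Proof of Lemma 1.** Put $h(r)=\mu^{*k}(B_r)+r^2$. The kernel in (4) is at least $4/\pi^2$ on $B_{1/(2n)}$, and at least $n^{-2}\sin^2\pi n\lambda$ everywhere. By the Riemann–Lebesgue lemma,
$$
h(1/(2n))\le CV_k(n)\quad\text{for large }n. \tag{8}
$$
Either condition of the lemma therefore implies $0\le\alpha\le2$ and $h(r)\le C_\eta r^{\alpha-\eta}$ for every $\eta>0$.

The kernel is also at most $1\wedge(2n|\lambda|)^{-2}$. Splitting the complement of $B_r$ dyadically, we get
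$$
V_k(n)\le h(r)+C_\eta n^{-2}r^{\alpha-\eta-2}. \tag{9}
$$
If $h(r)=r^{\alpha+o(1)}$, then (8) and (9) with $r=1/n$ give $V_k(n)=n^{-\alpha+o(1)}$.

For the converse only a lower bound on $h$ is missing, and it is trivial if $\alpha=2$. If $\alpha<2$, take $n=\lceil r^{-1-\epsilon}\rceil$ and $\eta<(2-\alpha)\epsilon$. The last term of (9) is then $o(V_k(n))$, so $h(r)\ge r^{\alpha(1+\epsilon)+o(1)}$. Let $\epsilon\to0$. $\square$

**Proof of Lemma 3.** Constant factors do not affect exponents, so we do not normalize $\mu$. If $\alpha_1=0$, then all $\alpha_k=0$ by (P1). In that case $f(\lambda)=|\lambda|^{-1}\log^{-2}|\lambda|$ works, because $\mu^{*k}(B_{kr})\ge\mu(B_r)^k=r^{o(1)}$.

Assume $\alpha_1>0$, and let $m_0$ be the least odd integer with $\alpha_{m_0}<2$. By (P4), $\alpha_k\le1$ unless $k$ is odd and $k\le m_0$.

Let $\mu_0$ have density $|2\sin\pi\lambda|^{\alpha_1-1}$ if $m_0=1$, and let $\mu_0=0$ otherwise. Define the *type* $m_j$ of a positive integer $j$ as the exponent of 2 in $j$. Let $\mathcal J$ be the set of $j\ge j_0$ with $m_j\ge2$ and $\alpha_{m_j}<2$, where $j_0$ is large in terms of $m_0$.

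For $j\in\mathcal J$ of type $m$, put
$$
A_j=2^{j^2},\qquad T_j=2^{j^3},\qquad N_j=A_j^4T_j,\qquad\theta_m=\lfloor m/2\rfloor/m .
$$
Note that $A_j=T_j^{o(1)}$. By the prime number theorem we can choose primes
$$
p_j\in(A_j^2,\,2A_j^2),\qquad q_j\in(A_j^3T_j^{b_m},\,2A_j^3T_j^{b_m}),
$$
all distinct from one another. Let $c_j$ be a multiple of $1/p_j$ nearest to $\theta_m+1/A_j$. It has order $p_j$ in $\mathbb T$. Put $c_j'=-(m-1)c_j$. Since $m\theta_m$ is an integer, we have modulo one
$$
c_j=\theta_m+A_j^{-1}+O(A_j^{-2}),\qquad c_j'=\theta_m-(m-1)A_j^{-1}+O(mA_j^{-2}). \tag{10}
$$

Let $\mu_j$ be $A_j^{-11}T_j^{-s_m}$ times the law of
$$
\sigma\,(Z+U/q_j+Y/N_j).
$$
The four variables are independent and uniformly distributed: $\sigma$ on $\{\pm1\}$, $Z$ on $\{c_j,c_j'\}$, $U$ on the integers of modulus at most $q_j/A_j^2$, and $Y$ on $[1,2]$. Then
$$
\mu=\mu_0+\sum_{j\in\mathcal J}\mu_j
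$$
is finite, symmetric and absolutely continuous. We show that it has the required profile, using Lemma 1 and the bounds (8) and (9).

### Part I: lower bounds

Nothing needs proving when $\alpha_m=2$. If $m=1$ and $\alpha_1<2$, then $\mu(B_r)\ge\mu_0(B_r)\ge r^{\alpha_1}/C$.

Let $m\ge2$ with $\alpha_m<2$, and let $j\in\mathcal J$ have type $m$. Take $m$ draws from the law defining $\mu_j$, all with $\sigma=1$, the first $m-1$ with $Z=c_j$ and the last with $Z=c_j'$. Their $Z$'s sum to zero. The sum of their $U$'s is symmetric and unimodal and takes at most $q_j$ values, so it vanishes with probability at least $1/q_j$. Hence
$$
\mu^{*m}(B_{2m/N_j})\ge\big(A_j^{-11}T_j^{-s_m}/4\big)^mq_j^{-1}=T_j^{-\alpha_m+o(1)}.
$$
Consecutive indices of type $m$ differ by $2^{m+1}$, so the ratio of their values of $\log T_j$ tends to one. By monotonicity in $r$, it follows that $\mu^{*m}(B_r)\ge r^{\alpha_m+o(1)}$ as $r\to0$.

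### Part II: upper bounds when $\alpha_k\le1$

It suffices to prove
$$
nV_k(n)\le C\sum_{\tau=1}^n\tau^{-\alpha_k}. \tag{11}
$$
The kernel in (4) is nonnegative, so we may replace each $\mu_j$ by a larger measure.

The law of $U/q_j$ is at most $A_j^2$ times the uniform law on the subgroup of order $q_j$. The densities of $\pm Y/N_j$ are at most $\pi^2$ times the Fejér kernel of order $N_j/4$. Hence $\mu_j$ is dominated by the measure with Fourier coefficients
$$
\bar\gamma_j(\tau)=\pi^2A_j^{-9}\,T_j^{-s_{m_j}}\,1\{q_j\mid\tau\}\,\mathbb E\big[e^{2\pi i\tau\sigma Z}\big]\,(1-4|\tau|/N_j)_+ .
$$
Similarly, $\mu_0$ is dominated by a measure whose coefficients $\bar\gamma_0(\tau)$ are nonnegative, nonincreasing in $|\tau|$, and $O(|\tau|^{-\alpha_1})$. We take $\mu_0$ itself if $\alpha_1<1$, and twice Lebesgue measure otherwise.

Insert $(\bar\gamma_0+\sum_j\bar\gamma_j)^k$ in (4) and expand. Consider a product in which $\bar\gamma_0$ occurs $\kappa_0\ge0$ times, and $\bar\gamma_j$ occurs $\kappa_j\ge1$ times for each $j$ in a set $J\subset\mathcal J$. Put $Q=\prod_Jq_j$ and
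$$
\phi(\tau)=(1-|\tau|/n)_+\,\bar\gamma_0(\tau)^{\kappa_0}\prod_J(1-4|\tau|/N_j)_+^{\kappa_j}.
$$
This function is even, bounded and nonincreasing in $|\tau|$. The contribution of the product to $nV_k(n)$ is $\prod_J(\pi^2A_j^{-9})^{\kappa_j}$ times an average of sums
$$
\Sigma=\prod_JT_j^{-s_{m_j}\kappa_j}\sum_{v\in\mathbb Z}\phi(Qv)\,e^{2\pi ivQ\omega},\qquad\omega=\sum_Ju_jc_j .
$$
Here each $u_j$ is a sum of $\kappa_j$ numbers from $\{\pm1,\pm(m_j-1)\}$. We claim that
$$
|\Sigma|\le C\prod_JA_j^8\ \sum_{\tau=1}^n\tau^{-\alpha_k}, \tag{12}
$$
where $C$ does not depend on $n$, $J$ or the $u_j$. Since $\sum_jA_j^{-1}<\infty$, summing (12) over all products gives (11). There are three cases.

*Case 1: $p_j\nmid u_j$ for some $j$.* As the primes are distinct, $Q\omega$ is at distance at least $1/\prod_Jp_j$ from the integers. Summation by parts gives $|\Sigma|\le C\prod_Jp_j\le C\prod_JA_j^2$.

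*Case 2: some $u_j$ is a nonzero multiple of $p_j$.* Then $p_j\le km_j$, which bounds $j$ in terms of $k$. So $\phi$ has uniformly bounded support, and $|\Sigma|\le C$.

*Case 3: all $u_j$ vanish.* Write $u_j=a+(m_j-1)a'$, where $a$ and $a'$ are the signed counts of the two kinds of summand. Then $|a|+|a'|=m_j|a'|$. The multiplicity $\kappa_j$ is at least this number and has the same parity. Hence $\kappa_j\in R_{m_j}$.

By (7), for $1\le\tau\le N_j$,
$$
q_j^{-1}T_j^{-s_{m_j}\kappa_j}\le T_j^{-\ell_{m_j}(\kappa_j)}\le T_j^{-\alpha_{\kappa_j}}\le A_j^8\,\tau^{-\alpha_{\kappa_j}} .
$$
Monotonicity gives $\sum_{v\ge1}\phi(Qv)\le Q^{-1}\sum_{\tau\ge1}\phi(\tau)$. Moreover, $\phi(\tau)$ vanishes if $\tau$ exceeds $n$ or one of the $N_j$. Therefore
$$
|\Sigma|\le C+C\prod_JA_j^8\ \sum_{\tau=1}^n\tau^{-\kappa_0\alpha_1-\sum_J\alpha_{\kappa_j}} .
$$
By (P1), $\kappa_0\alpha_1+\sum_J\alpha_{\kappa_j}\ge\alpha_k$. This proves (12).

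### Part III: upper bounds for odd $k\le m_0$

By (10), the support of $\mu_j$ lies within $\epsilon_0$ of $\pm\theta_{m_j}$, where $\epsilon_0\to0$ as $j_0\to\infty$. Modulo one, $\pm\theta_m$ equals $\frac12$ for even $m$ and $\frac12\mp\frac1{2m}$ for odd $m$. In particular, no $\mu_j$ with $j\in\mathcal J$ charges $B_{1/4}$. This settles the case $m_0=1$ and proves the last statement of the lemma.

Now let $m=m_0\ge3$. Then $\mu_0=0$ and every odd type is at least $m$. For odd $k\le m$, a sum of $k$ points $\pm\theta_{m_j}$ is at distance at least $1/\{m(m+2)\}$ from zero, unless $k=m$ and the points are all $\theta_m$ or all $-\theta_m$. Thus, for $j_0$ large, $\mu^{*k}$ vanishes near zero for odd $k<m$, as required.

For $k=m$ we need only consider $m$ draws of type $m$ with a common sign. Let $j$ be the least index among them. Suppose that $a$ draws of index $j$ have $Z=c_j$, and $a'$ have $Z=c_j'$. By (10), the sum of all $m$ draws is, modulo one,
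$$
\pm\{a-(m-1)a'\}A_j^{-1}+O\big(m^2(A_j^{-2}+A_{j+1}^{-1})\big).
$$
Since $1\le a+a'\le m$, the integer in braces vanishes only if $a=m-1$ and $a'=1$.

If it does not vanish, the sum is at distance at least $1/(2A_j)$ from zero. It can then lie in $B_r$ only if $A_i^{-1}\le2r$ for every index $i$ involved. The total mass of such configurations is at most
$$
\Big(\sum_{i:\,A_i^{-1}\le2r}A_i^{-11}\Big)^m\le Cr^2 .
$$

If it vanishes, all draws have index $j$ and their sum is $\pm(\sum U/q_j+\sum Y/N_j)$. As $2m/N_j\le1/(2q_j)$, this lies outside $B_r$ unless $r\ge1/N_j$, that is, unless $T_j^{-1}\le A_j^4r$. Conditioning on everything except one of the $U$'s shows that it lies in $B_r$ with probability at most $A_j^2(2r+1/q_j)$. The mass contributed by index $j$ is therefore at most
$$
A_j^{2-11m}\,T_j^{-ms_m}\,(2r+T_j^{-b_m})\,1\{T_j^{-1}\le A_j^4r\}\le3A_j^{10-11m}\,r^{\alpha_m}.
$$
Here we used $b_m\le1$ and $b_m+ms_m=\alpha_m\le2$. Summing over $j$ gives $\mu^{*m}(B_r)\le Cr^{\alpha_m}$, which completes the proof. $\square$

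**Proof of Theorem 2.** At an interior point, $0<\alpha_k<1$ for $1\le k\le K$. For small $\eta>0$, the numbers $\alpha_k-\eta(1+k)$, $1\le k\le K$, also begin a profile. Apply Lemma 2 to that profile and add $\eta(1+k)$ to its lines. We obtain lines with $b_m,s_m\ge\eta$ that satisfy (7) for $m,k\le K$. Applying (P1) to the same profile gives
$$
\alpha_j+\alpha_k\ge\alpha_{j+k}+\eta\qquad(j,k\ge1,\ j+k\le K). \tag{13}
$$

Now let $\epsilon=\eta/4$ and $T_j=j^{1/\epsilon}$ for $j>K$. In order of increasing $j$, and for $2\le m\le K$, let $p_{mj}$ and $q_{mj}$ be the least unused primes exceeding $j^2$ and $jT_j^{b_m}$ respectively. Only $O(j)$ primes have been used at stage $j$. So the prime number theorem gives $p_{mj}\simeq j^2$ and $q_{mj}\simeq jT_j^{b_m}$.

Let $\gamma_0$ be the autocovariance of fractional noise with parameter $d_1$, and put
$$
\gamma(\tau)=\gamma_0(\tau)+\sum_{m,j}\frac{1\{q_{mj}\mid\tau\}}{2T_j^{s_m}}
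\Big(\cos\frac{2\pi\tau}{p_{mj}}+\cos\frac{2\pi(m-1)\tau}{p_{mj}}\Big)\Big(1-\frac{|\tau|}{T_j}\Big)_+ .
$$
Each summand is positive definite and finitely supported, and $\sum_{m,j}p_{mj}T_j^{-s_m}<\infty$. Hence $\gamma$ is an autocovariance with a spectral density.

For $k\le K$, expand $nV_k(n)$ as in Part II. The terms of Case 1 total $O(1)$. Case 2 cannot occur, because $p_{mj}>K^2$. In Case 3, a component of type $m$ has multiplicity $\kappa\in R_m$, and
$$
\sum_{j:\,T_j\ge\tau}q_{mj}^{-1}T_j^{-s_m\kappa}\le C\tau^{-\ell_m(\kappa)}\le C\tau^{-\alpha_\kappa}.
$$
By (13), the products involving two or more distinct components total $O(\sum_{\tau\le n}\tau^{-\alpha_k-\eta})=o(n^{1-\alpha_k})$. The same bound holds for $\gamma_0^k$ when $k\ge2$. For $k=1$ only $\gamma_0$ contributes to Case 3, and it gives the claim.

For $k\ge2$ there remain the $k$th powers of single components. Let $\psi(z)=\int(1-|u|)_+(1-|u|/z)_+^k\,du$, so that $0<\psi(z)\le1\wedge z$. For each $m$ with $k\in R_m$, these powers contribute a positive constant times
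$$
\sum_jT_j^{-ks_m}\big\{nq_{mj}^{-1}\psi(T_j/n)+O(1)\big\}.
$$
If $\ell_m(k)\ge1$, this is $O(\log n)$. Otherwise, a Riemann sum in the variable $j/n^\epsilon$ shows that it is asymptotic to
$$
\epsilon\,n^{1-\ell_m(k)}\int_0^\infty z^{-1-\ell_m(k)}\psi(z)\,dz .
$$
Since $\ell_m(k)\ge\alpha_k$, with equality for $m=k$, the theorem follows. $\square$

**Proof of Theorem 3.** Suppose that such an $f$ exists. By Lemma 1 its profile is the given one. So (P1) and (P4) yield condition 2 and the upper bound for even $k$ in condition 1.

For the lower bound, fix $1<p<1/(1-\alpha_2)\le2$. Then $f*f\in L^p(B_\delta)$ for some $\delta>0$. Write $f$ as a finite sum of its restrictions $f_i$ to arcs of length at most $\delta$. Since $f$ is even, the convolution of $f_i$ with its reflection is at most $1_{B_\delta}\,(f*f)$, and its Fourier coefficients are $|\hat f_i|^2$. The Hausdorff–Young inequality gives $\hat f_i\in\ell^{2p/(p-1)}$. Hence $\gamma\in\ell^q$ for every $q>2/\alpha_2$. By Hölder's inequality, $nV_k(n)\le Cn^{(1-k/q)_+}$, so $\alpha_k\ge(k\alpha_2/2)\wedge1$.

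Conversely, assume conditions 1 and 2. Let $m$ range over 2 and the finitely many odd integers with $\alpha_m<1$. Put $s_m=\alpha_m/m\ge\alpha_2/2$. Choose numbers $\omega_m$ that, together with 1, are rationally independent, and let
$$
f(\lambda)=\sum_m\sum_\pm\big\{|\lambda\pm\omega_m|^{s_m-1}+|\lambda\pm(m-1)\omega_m|^{s_m-1}\big\}.
$$
Consider a convolution of $k$ of these summands, and let $s$ be the sum of their exponents $s_m$. It is bounded below by a positive constant, and it is bounded above away from the sum of their poles. At distance $r$ from that point it is of order $r^{(s\wedge1)-1}$, up to a logarithmic factor.

As in Case 3, the poles can sum to zero exactly when each type $m$ that is used has multiplicity in $R_m$. For even $k$, the least such $s$ is $k\alpha_2/2$. For odd $k$, some odd type $m$ must be used at least $m$ times, so condition 2 gives
$$
s\ge\alpha_m+(k-m)\alpha_2/2\ge\alpha_k .
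$$
If $\alpha_k<1$, equality is attained with $m=k$. In all cases, $f^{*k}(\lambda)=|\lambda|^{\alpha_k-1+o(1)}$. $\square$

## References

Arcones, M. A. (2000): "Distributional limit theorems over a stationary Gaussian sequence of random vectors," *Stochastic Processes and their Applications*, 88.

Avarucci, M., and D. Marinucci (2006): "Polynomial cointegration among stationary processes with long memory," arXiv:math/0607150.

Blekherman, G., and A. Raymond (2022): "A path forward: tropicalization in extremal combinatorics," *Advances in Mathematics*, 407.

Blekherman, G., A. Raymond, A. Razborov, and F. Wei (2025): "On domination exponents for pairs of graphs," preprint.

Clausel, M., F. Roueff, M. S. Taqqu, and C. A. Tudor (2012): "Large scale behavior of wavelet coefficients of non-linear subordinated processes with long memory," *Applied and Computational Harmonic Analysis*, 32; arXiv:1006.2282.

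Deligiannidis, G., and S. Utev (2013): "Variance of partial sums of stationary sequences," *Annals of Probability*, 41.

Dittmann, I., and C. W. J. Granger (2002): "Properties of nonlinear transformations of fractionally integrated processes," *Journal of Econometrics*, 110.

Dobrushin, R. L., and P. Major (1979): "Non-central limit theorems for non-linear functionals of Gaussian fields," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 50.

Granger, C. W. J. (1980): "Long memory relationships and the aggregation of dynamic models," *Journal of Econometrics*, 14.

Ould Haye, M., and M.-C. Viano (2003): "Limit theorems under seasonal long-memory," in *Theory and Applications of Long-Range Dependence*, Birkhäuser.

Robinson, P. M. (1994): "Semiparametric analysis of long-memory time series," *Annals of Statistics*, 22.

Rosenblatt, M. (1981): "Limit theorems for Fourier transforms of functionals of Gaussian sequences," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 55.

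Sağlam, M. (2018): "Near log-convexity of measured heat in (discrete) time and consequences," *Proceedings of the 59th IEEE Symposium on Foundations of Computer Science*.

Taqqu, M. S. (1975): "Weak convergence to fractional Brownian motion and to the Rosenblatt process," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 31.
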